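\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
{\theorembodyfont{\rmfamily}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
}
\numberwithin{equation}{section}

\def\qed{\hfill{$\Box$}\par\medskip}
\def\expect{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\cM{{\mathcal M}}
\def\cC{{\mathcal C}}
\def\cS{{\mathcal S}}
\def\cJ{{\mathcal J}}

\begin{document}
\title{\bf Sharp Memory Bounds for Approximating SRPT by Comparison Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single server schedulers that are never told the size of an
arriving job, but may compare it with at most $m$ earlier jobs that
they have chosen to remember. We construct a deterministic scheduler
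of this kind that, on every input and at every instant, holds at most
$10\,n^{1/(m+1)}$ times as many jobs as the shortest remaining
processing time first (SRPT) discipline, where $n$ is the number of
arrivals in the current busy period. In the worst case, no
deterministic scheduler with the same memory improves on this bound by
more than an absolute constant factor. For $m\ge2$, the same is true
for the total sojourn time. In particular, remembering order $\log n$
job sizes suffices to stay within a constant factor of SRPT on all
inputs with $n$ jobs. We show that this order is necessary even for
randomized schedulers.

We then consider the M/G/1 queue with load $\rho$ close to one and job
sizes that satisfy $\expect B^\alpha\le A(\expect B)^\alpha$, for
fixed $1<\alpha<2$ and $A\ge48$. With memory of order
$\log(1/(1-\rho))$, the mean sojourn time under our scheduler is
within an absolute constant factor of that under SRPT. For the worst
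distribution in this class, memory of the same order is needed for any
constant factor, even by a randomized scheduler that knows the
distribution.

\vspace{0.6cm}

\noindent\textbf{Keywords}: Comparison scheduling, bounded memory,
shortest remaining processing time first, foreground background
processor sharing, sample path analysis, competitive ratio, M/G/1
queue
\end{abstract}

\newpage
\section*{Introduction}

The shortest remaining processing time first (SRPT) discipline
minimizes the number of jobs in a single server queue at every instant
and for every input, as shown by \cite{Sch68}. To do so, it has to keep
the size of every waiting job on record. Substitutes that need less
information have been sought since \cite{SM66}, mostly by grouping the
jobs with a few size thresholds; see \cite{BG06,CD21,SH21}, and
\cite{LLSW26} for recent work on sparse size advice. Such thresholds
are usually tuned to the job size distribution or to the load.

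For traffic that is bursty, correlated or changing in time,
\cite{JKT08} proposed \emph{comparison scheduling}. Their scheduler
remembers the sizes of the last $m$ arrivals and assigns each new job
a priority according to its rank among them. They supported this
design by heavy-tailed workload asymptotics for i.i.d.\ job sizes and,
in earlier work, by simulation. Their analysis leaves open the
question that motivates the design: how close to SRPT can a scheduler
come if it remembers only $m$ job sizes and assumes nothing about the
traffic?

The two extreme cases are well studied. For $m=0$ the scheduler is
blind. \cite{MPT94} showed that, on inputs with $n$ jobs, the total
sojourn time of a deterministic blind scheduler can exceed that of
SRPT by a factor of order $n^{1/3}$, and \cite{BELS26} recently found
the optimal order $n^{\sqrt2-1}$ when $n$ is not known in advance. For
randomized blind schedulers the optimal order is $\log n$, see
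\cite{MPT94,BL04}. The corresponding factor for the GI/GI/1 queue in
heavy traffic is $\log(1/(1-\rho))$, as shown under moment conditions
by \cite{BKZ18}. At the other extreme, \cite{BLMP04} and \cite{ALT21}
obtained constant ratios from a rough estimate of the size of every
job. In the limiting case of exact estimates, the algorithm of
\cite{ALT21} uses only the order of the sizes, but it keeps about half
of the queue sorted. To our knowledge, the range between no memory and
linear memory has not been determined.

In this paper we determine it. The scheduler may choose which $m$ jobs
to remember, but a forgotten job can never be compared again. This is
the usual way of measuring storage in one-pass selection, see
\cite{MP80,CV20}. Our first main result,
Theorem~\ref{theorem:upper}, shows that a simple deterministic
scheduler never holds more than $10\,n^{1/(m+1)}$ times as many jobs
as SRPT. Here $n$ counts the arrivals in the current busy period, and
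the arrival times and sizes are arbitrary.
Theorem~\ref{theorem:lower} gives a matching worst case bound for all
deterministic schedulers. It covers the number of jobs for every $m$,
and the total sojourn time for $m\ge2$. Hence, in these cases, the
best possible ratio is
\[
\Theta\bigl(n^{1/(m+1)}\bigr),
\]
with constants that depend on neither $n$ nor $m$. The choice of what
to remember is essential. If the memory is the window of the last $m$
arrivals, every deterministic scheduler can be made to hold $n/(m+1)$
jobs at a time when SRPT holds one.

Our scheduler uses its memory to arrange the jobs in a tree of small
degree, in which each job is at least as large as its children. It
serves only leaves, using foreground background processor sharing
(FBPS). The analysis rests on a general sample path inequality,
Lemma~\ref{lemma:held}: if FBPS is run on part of the queue, and each
job that is held back, with at most one exception, is at least as
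large as some job in that part, then the number of jobs held back
exceeds the SRPT queue length by at most one. The idea of leaving a
fixed fraction of the queue unserved is due to \cite{BLMP04,ALT21}.
The closest result on FBPS is by \cite{GKLSY25,GKLSY26}, who obtain a
constant ratio when each job reveals its size while a fixed fraction
of it remains. In our setting no size is revealed before departure,
and the unserved parent of a job plays the role of that remaining
fraction.

In the second part of the paper we turn to the M/G/1 queue. Under a
bound on the normalized moment of some order $\alpha\in(1,2)$,
Theorem~\ref{theorem:mg1upper} shows that memory of order
$\log(1/(1-\rho))$ keeps the mean sojourn time within a factor $20$ of
SRPT for all loads $\rho\ge1/2$. Theorem~\ref{theorem:mg1lower}
constructs, for each load close to one, a distribution with normalized
moment at most $48$ for which this order of memory is needed, even if
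the scheduler is randomized and knows the distribution. The same
construction shows that randomized schedulers need memory of order
$\log n$ for a constant ratio on arbitrary inputs.

The paper is organized as follows. Section~\ref{s:arbitrary}
introduces the model and the scheduler and proves the two bounds for
arbitrary inputs. Section~\ref{s:mg1} contains the queueing analysis,
and Section~\ref{s:con} concludes. The proofs of the lemmas are
collected in the Appendix.

\section{Comparison Scheduling for Arbitrary Inputs}
\label{s:arbitrary}

\subsection{Definitions and Preliminary Results}

An \emph{input} is a sequence of jobs with arrival times
$0\le T_1\le T_2\le\cdots$ and sizes $B_i>0$, with finitely many
arrivals in each bounded interval. The server has unit rate and starts
empty. It may preempt jobs and share its capacity among them. Events
that occur at the same instant are handled one at a time, departures
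first. The state at time $t$ is the state after all events at $t$.

\begin{definition}\label{def:model}
A comparison scheduler with memory $m$ maintains a set $\cM$ of at most
$m$ jobs, initially empty. When job $i$ arrives, the scheduler learns
how $B_i$ compares with the size of each job in $\cM$, and it replaces
$\cM$ by any subset of $\cM\cup\{i\}$ with at most $m$ elements. It may
also remove jobs from $\cM$ at other times. Apart from these
comparisons, it observes only the arrivals, the service that it has
given, and the departures.
\end{definition}

Only the remembered sizes count as memory. The scheduler may keep an
unlimited record of its observations, including the outcomes of past
comparisons, and $\cM$ may contain jobs that have departed. The
splitters of \cite{JKT08} are the special case in which $\cM$ consists
of the most recent arrivals.

Let $N(t)$ be the number of jobs in the system and $V_i$ the sojourn
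time of job $i$. We write $N^*(t)$ and $V_i^*$ for the same quantities
under SRPT on the same input. For a finite input,
$\sum_iV_i=\int_0^\infty N(t)\,dt$. Let $n(t)$ be the number of jobs
that have arrived by time $t$ in the current busy period of a work
conserving server, with $n(t)=0$ if that server is idle. We use the
notation $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$. Recall that FBPS
divides the server equally among the jobs with the least attained
service. The following result is due to \cite{Sch68}.

\begin{theorem}\label{theorem:schrage}
For every input, every schedule and every $t$, we have
$N^*(t)\le N(t)$.
\end{theorem}

\subsection{The Tree Scheduler}

The scheduler arranges the jobs in the system in a rooted tree. The
root $p_0$ is a dummy job of infinite size, and no job is larger than
its parent. The remembered jobs $p_1,\dots,p_h$ form, together with
$p_0$, a path $p_0,p_1,\dots,p_h$ that we call the \emph{spine}. Let
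$c_k$ be the number of children of $p_k$ that are not on the spine.
The scheduler is parameterized by positive integers
$d_1\le d_2\le\cdots$, and it uses $d=d_i$ from the $i$th arrival of a
busy period until the next arrival.

An arriving job is inserted into the spine according to its size. That
is, it becomes a child of the last $p_k$ that is at least as large. If
$k<h$, it also replaces $p_k$ as the parent of $p_{k+1}$. All other
jobs keep their parents, and the spine is renumbered. A departing job,
which will always be a leaf, is deleted from the tree.

After each arrival or departure, the scheduler repeatedly
\emph{forgets} the last job $p_h$ of the spine, for as long as $h\ge1$
and at least one of the following conditions holds:
\begin{itemize}
\item[(F1)] $c_{h-1}=c_h=0$;
\item[(F2)] $c_h>d$;
\item[(F3)] $h>m$.
\end{itemize}
A forgotten job keeps its parent and its children. Thus, forgetting
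increases $c_{h-1}$ by one and shortens the spine by one.

The leaves that are not on the spine are called \emph{active}, and all
other jobs are \emph{held}. The server applies FBPS to the active jobs.
By (F3), this is a comparison scheduler with memory $m$. Unless stated
otherwise, we take
\begin{equation}\label{eq:d}
d_i=\bigl\lceil 2\,i^{1/(m+1)}\bigr\rceil ,
\end{equation}
so that $m$ is the only parameter.

\begin{example}
Let $m=1$ and $d_i\equiv2$, and suppose that jobs of sizes $9,8,7,6,5$
arrive in this order at time zero. The job of size $9$ is forgotten by
(F1), and the job of size $8$ is remembered. The jobs of sizes $7,6,5$
become its children and are forgotten. Now $c_1=3$, so the job of size
$8$ is forgotten by (F2) and the memory is free again. This job
remains held until its three children have departed. In general,
$c_0,\dots,c_m$ behave like the digits of a counter, which (F3)
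increments and in which (F2) is the carry.
\end{example}

Our first main result is the following.

\begin{theorem}\label{theorem:upper}
For every $m\ge0$, every input and every time $t$, the tree scheduler
with parameters (\ref{eq:d}) satisfies
\begin{equation}\label{eq:upper}
N(t)\le5\left(n(t)^{1/(m+1)}+1\right)N^*(t)\le10\,n(t)^{1/(m+1)}N^*(t).
\end{equation}
In particular, $\sum_iV_i\le10\,n^{1/(m+1)}\sum_iV_i^*$ for every
finite input whose busy periods contain at most $n$ jobs each. With
the parameters $d_i\equiv2$ instead,
\begin{equation}\label{eq:upper2}
N(t)\le3N^*(t)+4+2^{-m}n(t).
\end{equation}
\end{theorem}

\begin{remark}
Since $N(t)$ is an integer, (\ref{eq:upper2}) gives
$N(t)\le3N^*(t)+4$ whenever $n(t)<2^m$. For example, $40$ remembered
sizes ensure this bound throughout any busy period with at most
$10^{12}$ jobs. Neither bound depends on the range of the job sizes.
\end{remark}

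\begin{remark}
By binary search, an arrival costs at most $\lceil\log_2(m+1)\rceil$
comparisons. Besides the $m$ sizes, the scheduler stores the tree and
the attained service times. Since it uses FBPS, it saves on size
information, not on preemptions.
\end{remark}

The proof uses two lemmas. The first one does not involve the tree.
Consider any system in which a job is held, without service, from its
arrival until it is activated, and then stays active until it departs.
Activations take place only at arrival or departure instants, and the
active jobs are served by FBPS. Let $Q(t)$ be the number of held jobs.
We call such a system \emph{guarded} if, at all times,
\begin{itemize}
\item[(G1)] there is an active job whenever the system is nonempty;
\item[(G2)] every held job, with at most one exception, is at least as
large as some active job.
\end{itemize}
Here, as everywhere in the paper, the size of a job is its original
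size.

\begin{lemma}\label{lemma:held}
In a guarded system, $Q(t)\le N^*(t)+1$ for every input and every $t$.
\end{lemma}

\begin{lemma}\label{lemma:tree}
For any positive integers $d_1\le d_2\le\cdots$, the tree scheduler is
a guarded system. If $n=n(t)\ge1$, then
\[
N(t)\le(d_n+1)\,Q(t)+1+\sum_{i=1}^nd_i^{-m}.
\]
\end{lemma}

Both lemmas are proved in the Appendix.

\medskip
\noindent{\bf Proof of Theorem~\ref{theorem:upper}:}
By (G1), the scheduler is work conserving, so it has the same busy
periods as SRPT. We may therefore assume that $n=n(t)\ge1$ and
$N^*(t)\ge1$. The two lemmas give
\begin{equation}\label{eq:general}
N(t)\le(d_n+1)\bigl(N^*(t)+1\bigr)+1+\sum_{i=1}^nd_i^{-m}.
\end{equation}
For $d_i\equiv2$, this is (\ref{eq:upper2}). For the choice
(\ref{eq:d}), put $y=n^{1/(m+1)}\ge1$. Then $d_n+1\le2y+2$ and
\[
\sum_{i=1}^nd_i^{-m}\le2^{-m}\int_0^nx^{-m/(m+1)}\,dx=2^{-m}(m+1)\,y\le y .
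\]
Hence $N(t)\le(y+1)(2N^*(t)+3)\le5(y+1)N^*(t)$, which proves
(\ref{eq:upper}). Integrating over $t$ gives the bound on the total
sojourn time. \qed

\subsection{Matching Lower Bounds}

The next theorem shows that the tree scheduler makes the best
deterministic use of its memory, up to an absolute constant factor.

\begin{theorem}\label{theorem:lower}
Fix $m\ge0$, $n\ge1$ and a deterministic comparison scheduler with
memory $m$. There are an input with at most $n$ jobs and a time $t$
such that
\begin{equation}\label{eq:lowerN}
N(t)\ge\frac16\,n^{1/(m+1)}N^*(t)>0 .
\end{equation}
If $m\ge2$, there is also an input with at most $n$ jobs for which
\begin{equation}\label{eq:lowerV}
\sum_iV_i\ge\frac1{28}\,n^{1/(m+1)}\sum_iV_i^*>0 .
\end{equation}
\end{theorem}

\begin{remark}
Some restriction on $m$ is needed in (\ref{eq:lowerV}), since the
blind scheduler of \cite{BELS26} has ratio $O(n^{\sqrt2-1})$ and
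$\sqrt2-1<1/2$. Thus, (\ref{eq:lowerV}) fails for $m=0$ and $m=1$.
\end{remark}

The main step is to force the scheduler to lose track of the order of
many jobs, while only a few jobs are known to be larger than any of
them. This is done by the following lemma, which is proved in the
Appendix.

\begin{lemma}\label{lemma:adversary}
Fix a deterministic comparison scheduler with memory $m$ and an
integer $r\ge1$. One can present $n_0\le\binom{r+m+1}{m+1}$ jobs at
time zero and answer the comparisons so that the following holds. The
jobs split into sets $\cJ_S,\cJ_M,\cJ_L$, with $|\cJ_M|=r+1$ and
$|\cJ_L|\le m$, and there are linear orders on $\cJ_S$ and on $\cJ_L$,
such that the answers are correct for every choice of sizes that
respects these two orders, makes all jobs of $\cJ_S$ smaller than all
jobs of $\cJ_M$, and makes all jobs of $\cJ_M$ smaller than all jobs
of $\cJ_L$.
\end{lemma}

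On the medium jobs $\cJ_M$ the scheduler is blind, and we can apply to
them the argument of \cite{MPT94}.

\medskip
\noindent{\bf Proof of Theorem~\ref{theorem:lower}:}
Let $q\ge2$ be an integer and apply Lemma~\ref{lemma:adversary} with
$r=(q-1)(m+1)$. Then
\[
2\le n_0\le\binom{q(m+1)}{m+1}\le(eq)^{m+1}.
\]
Put $k=|\cJ_L|\le m$, $\delta=(r+1)^{-2}$ and $y=n^{1/(m+1)}$.

\emph{1. Number of jobs.} Respecting the two linear orders, give the
jobs of $\cJ_S$ total size at most $\delta/n_0$, and give the jobs of
$\cJ_L$ sizes in $(2,3)$. For the moment, give every job of $\cJ_M$
size $2$. Run the scheduler until time $1$. Let $x_j$ be the service
received by $j\in\cJ_M$, and let $z\in\cJ_M$ maximize $x_j$. Now change
the size of each $j\in\cJ_M\setminus\{z\}$ to $x_j+\delta$. By the
lemma, the comparisons have the same outcomes as before. None of the
changed jobs departs by time $1$, so the schedule on $[0,1]$ is also
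the same. Thus, at time $1$, the scheduler holds $r+k+1$ jobs that each
need at least $\delta$ more service.

On the other hand, the jobs of $\cJ_S\cup(\cJ_M\setminus\{z\})$ have
total size at most
\[
\delta+\frac{r}{r+1}+r\delta=1 .
\]
By Theorem~\ref{theorem:schrage}, $1\le N^*(1)\le k+1$, and therefore
\[
\frac{N(1)}{N^*(1)}\ge\frac{r+k+1}{k+1}\ge\frac{r+m+1}{m+1}=q .
\]
If $y>6$, the choice $q=\lfloor y/e\rfloor\ge y/6$ proves
(\ref{eq:lowerN}). If $y\le6$, an input with a single job suffices.

\emph{2. Total sojourn time.} Let $D=r+3m+4$. Add to the preceding
input $D/\delta$ jobs of size $\delta$, arriving at the times
$1+i\delta$, $0\le i<D/\delta$. For $0\le u<D$, exactly
$\lfloor u/\delta\rfloor+1$ of them have arrived by time $1+u$. Of
these and the $r+k+1$ jobs above, at most $\lfloor u/\delta\rfloor$
have departed. Hence
\[
\sum_iV_i\ge(r+k+2)D .
\]
For comparison, serve $\cJ_S$ first, then $\cJ_M\setminus\{z\}$, then
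each new job upon its arrival, and finally the remaining $k+1$ jobs.
This schedule shows that
\[
\sum_iV_i^*\le1+r+D+(k+1)\bigl(1+D+3(k+1)\bigr)\le2(k+2)D,
\]
where we used $r+1\le D$ and $3k+4\le D$. For $m\ge2$, the ratio of the
two totals is at least
\[
\frac{r+m+2}{2(m+2)}=\frac{q(m+1)+1}{2(m+2)}\ge\frac{3q}{8}.
\]
Also, for $m\ge2$,
\[
D/\delta\le3(r+m+2)^3\le3(m+2)^3q^3\le(6q)^{m+1},
\]
so the input has at most $(eq)^{m+1}+(6q)^{m+1}\le(7q)^{m+1}$ jobs. If
$y>28$, take $q=\lfloor y/7\rfloor\ge4y/35$ to obtain
(\ref{eq:lowerV}). If $y\le28$, a single job again suffices. \qed

\begin{remark}
Suppose that $\cM$ is always the set of the last $m$ arrivals, and
present $n\ge m+2$ jobs at time zero. The jobs $1,m+2,2m+3,\dots$ are
never compared with one another. Take them as $\cJ_M$, take all other
jobs as $\cJ_S$, and let $\cJ_L$ be empty. Part 1 of the proof gives
$N(1)\ge n/(m+1)$ and $N^*(1)=1$, for any deterministic rule of
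service. Thus, replacing the sliding window by the spine improves the
worst case ratio from at least $n/(m+1)$ to at most $10\,n^{1/(m+1)}$.
\end{remark}

\section{Queueing Analysis}\label{s:mg1}

In this section, jobs arrive according to a Poisson process of rate
$\lambda$. Their sizes are i.i.d.\ copies of $B$, independent of the
arrival times, and $\rho=\lambda\expect B<1$. For $1<\alpha<2$ and
$A\ge1$, let $\mathcal F(\alpha,A)$ be the class of distributions with
\[
\expect B^\alpha\le A(\expect B)^\alpha .
\]
Every regularly varying distribution with index greater than one
belongs to such a class. A general scheduler need not have a
stationary regime, so we measure its performance by
\[
\overline N=\liminf_{T\to\infty}\frac1T\int_0^T\expect N(t)\,dt ,
\]
and we write $\overline N^*$ for the value under SRPT. Both SRPT and
the tree scheduler regenerate when the system empties. For them,
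$\overline N$ is the stationary mean number of jobs, which equals
$\lambda$ times the stationary mean sojourn time by Little's law. We
denote these mean sojourn times by $\expect V^*$ and $\expect V$,
respectively.

\subsection{Sufficient Memory}

With a fixed memory, the bound (\ref{eq:upper}) deteriorates in very
long busy periods. The next theorem shows that these contribute little
to the mean. Passing from a worst case bound to a stationary one
through busy periods follows \cite{BKZ18}.

\begin{theorem}\label{theorem:mg1upper}
For $1<\alpha<2$ and $A\ge1$, there is a constant $c=c(\alpha,A)$ with
the following property. If $B\in\mathcal F(\alpha,A)$, $1/2\le\rho<1$
and $m\ge c\log(1/(1-\rho))$, then the tree scheduler with parameters
(\ref{eq:d}) satisfies
\[
\expect V\le20\,\expect V^* .
\]
\end{theorem}

\noindent{\bf Proof:}
By rescaling time, assume that $\lambda=1$, so that
$\expect B^\alpha\le A$. Below, $H$ is a constant that depends only on
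$\alpha$ and $A$ and may change from line to line. Let $N$, $N^*$ and
$n$ be the values of the stationary processes at time zero. Looking
backward from zero, let $U_1,U_2,\dots$ be the exponential gaps
between successive arrivals, and let $B_{-1},B_{-2},\dots$ be the sizes
of those arrivals. The variables $\xi_i=B_{-i}-U_i+1-\rho$ are i.i.d.\
with mean zero and $\expect|\xi_i|^\alpha\le H$.

If $n=k\ge1$, the workload $\sum_{i\le k}(B_{-i}-U_i)$ is positive, that
is, $\sum_{i\le k}\xi_i>(1-\rho)k$. The inequality of \cite{BE65}
states that
$\expect|\sum_{i\le k}\xi_i|^\alpha\le2k\,\expect|\xi_1|^\alpha$.
Together with Doob's maximal inequality, it gives, for $x\ge1$,
\[
\Pr[x\le n<2x]\le\Pr\left[\max_{k\le2x}\sum_{i\le k}\xi_i>(1-\rho)x\right]
\le\frac{Hx^{1-\alpha}}{(1-\rho)^\alpha}.
\]
Summing over $x,2x,4x,\dots$ yields
$\Pr[n\ge x]\le H(1-\rho)^{-2}x^{1-\alpha}$.

Put $Y=n^{1/(m+1)}$ and $\beta=(m+1)(\alpha-1)$. Since
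$\log(1/(1-\rho))\ge\log2$, we have $\beta\ge4$ when $c$ is large. For
$z\ge1$, we have $\Pr[Y>z]\le H(1-\rho)^{-2}z^{-\beta}$, and hence
\[
\expect[Y^2;Y>2]=4\Pr[Y>2]+\int_2^\infty2z\Pr[Y>z]\,dz\le\frac{H2^{-\beta}}{(1-\rho)^2}.
\]
By Theorem~\ref{theorem:schrage}, $N^*$ is at most the number of jobs
under processor sharing. The latter equals $k$ with probability
$(1-\rho)\rho^k$, see \cite{Kle76}. Thus
$\expect[(N^*)^2]\le2(1-\rho)^{-2}$, and the Cauchy--Schwarz inequality
gives
\[
\expect[YN^*]\le2\expect N^*+\frac{H2^{-\beta/2}}{(1-\rho)^2}.
\]
For $c$ large enough, the last term is at most
$1/2\le\rho\le\expect N^*$. By (\ref{eq:upper}),
$\expect N\le5\expect[YN^*]+5\expect N^*\le20\,\expect N^*$, and
Little's law completes the proof. \qed

\subsection{Necessary Memory}

We now allow the scheduler to know $\lambda$ and the distribution of
$B$, and to use random bits that are independent of the input.

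\begin{theorem}\label{theorem:mg1lower}
For $1<\alpha<2$ and $C\ge1$, there are $c'>0$ and $\rho_0<1$ with the
following property. For every $\rho\in(\rho_0,1)$, there is an M/G/1
queue with load $\rho$ and $B\in\mathcal F(\alpha,48)$ in which every
comparison scheduler, randomized or not, with memory
$m\le c'\log(1/(1-\rho))$ satisfies
\[
\overline N\ge C\,\overline N^* .
\]
\end{theorem}

The distribution is a mixture of many widely separated scales. Within
each scale the sizes are nearly memoryless, as in the randomized lower
bound of \cite{MPT94}, so serving a job reveals little about its
remaining size. A comparison is informative about a job's size within
its scale only if the other job has the same scale, and the scheduler
cannot remember a job from most of the scales at once.

To define the mixture, fix an integer $a\ge4$ and put $K=2^{a-1}$. Let
$G$ take values in $\{1,\dots,a\}$, with $\Pr[G>i]=2^{-i}$ for
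$0\le i<a$. Then
\begin{equation}\label{eq:G}
\Pr[G=a]=\frac1K,\quad \gamma:=\expect G\in[1,2],\quad\expect G^2\le6,
\quad\expect[G-w\mid G>w]\le2,
\end{equation}
where the last bound holds for all real $w\in[0,a)$. Given
$\rho>1-1/K$, let $L=\lceil\log_K(1/(1-\rho))\rceil\ge2$. Put
$\epsilon_j=K^{-j}$ for $0\le j<L$, and $\epsilon_L=1-\rho$. For
$1\le j\le L$, define
\[
b_j=(2K)^j,\qquad\rho_j=\epsilon_{j-1}-\epsilon_j,\qquad
\lambda_j=\frac{\rho_j}{\gamma b_j}.
\]
Jobs of \emph{type} $j$ arrive at rate $\lambda_j$ and have sizes
distributed as $b_jG$. The superposition of these independent streams
is an M/G/1 input with load $\rho$. Since $a<2K$, a job of a higher
type is always larger than a job of a lower type. Finally, put
\[
\nu=(K/8)^2,\qquad\tau_j=\nu/\lambda_j\quad(1\le j<L),\qquad
\tau=\tau_{L-1}=\max_{j<L}\tau_j .
\]

As a benchmark, we use the preemptive static priority (SP) discipline
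with $2L$ first come first served classes. Lower types have higher
priority, and within each type the jobs with $G<a$ have priority over
those with $G=a$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lemma:sp}
The stationary mean number of jobs under SP is at most $13LK/a$.
Moreover, if $1<\alpha<2$ and $(2K)^{\alpha-1}\le K/2$, then
$B\in\mathcal F(\alpha,48)$.
\end{lemma}

\begin{lemma}\label{lemma:scales}
If $m\le(L-1)/(6aK)$, then every comparison scheduler with memory $m$,
randomized or not, satisfies
\[
\int_0^T\expect N(t)\,dt\ge\frac{LK}{700}\,T\qquad\text{for all }T\ge2\tau .
\]
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{theorem:mg1lower}:}
Choose $a\ge10^4C$ so large that $(2K)^{\alpha-1}\le K/2$. Let
$\rho_0=1-1/K$ and $c'=1/(12aK\log K)$. If $m\le c'\log(1/(1-\rho))$,
then $m\le L/(12aK)\le(L-1)/(6aK)$, and Lemma~\ref{lemma:scales} gives
$\overline N\ge LK/700$. Theorem~\ref{theorem:schrage} and
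Lemma~\ref{lemma:sp} give $\overline N^*\le13LK/a$. The ratio is at
least $a/9100\ge C$. \qed

\begin{remark}
For fixed $m$ and $\rho$ close to one, the proof allows $a$ to be of
order $\log\log(1/(1-\rho))$. Hence, the worst ratio over
$\mathcal F(\alpha,48)$ grows at least at this rate for any fixed
memory. The distribution that attains it depends on $\rho$.
\end{remark}

Since Lemma~\ref{lemma:scales} holds over a finite horizon, it also
applies to finite inputs.

\begin{corollary}\label{cor:random}
For every $C\ge1$, there is $c''>0$ such that the following holds for
all large $n$. For every randomized comparison scheduler with memory
$m\le c''\log n$, there is a fixed input with at most $n$ jobs on which
$\expect\sum_iV_i\ge C\sum_iV_i^*>0$.
\end{corollary}

\noindent{\bf Proof:}
Take $a\ge10^4C$. Let $L$ be the largest integer with
$2(2K^2)^{2L}\le n$, and let $\rho=1-K^{-L}$. For small $c''$ and large
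$n$, we have $m\le(L-1)/(6aK)$. Put $T=2\tau$, and let $J$ be the
number of arrivals in $[0,T]$. Since $\lambda\le1/b_1$ and
$\rho_{L-1}\ge K^{1-L}$,
\[
\expect J=\lambda T\le4\nu(2K)^{L-2}K^{L-1}\le(2K^2)^L .
\]
As $J$ is Poisson, $\expect[J;J>n]\le\expect J^2/n\le1$.

Consider the random input formed by the first $J\wedge n$ arrivals. If
$J\le n$, its schedule on $[0,T]$ is the same as for the full M/G/1
input. For the full input, $\int_0^TN(t)\,dt\le TJ$ always holds.
Lemma~\ref{lemma:scales} therefore gives, for the truncated input,
\[
\expect\sum_iV_i\ge\left(\frac{LK}{700}-1\right)T .
\]
Under SP the jobs have a fixed order of priority, so deleting jobs
cannot delay the others. Comparing with the stationary SP queue, we
obtain $\expect\sum_iV_i^*\le13LKT/a$ from
Theorem~\ref{theorem:schrage}, Lemma~\ref{lemma:sp} and Little's law.
For large $L$, the ratio of the two expectations is at least
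$a/10^4\ge C$. Hence some nonempty realization of the input has the
stated property. \qed

\section{Conclusion}\label{s:con}

Comparisons with a small number of remembered jobs are enough to track
SRPT on arbitrary traffic. For deterministic schedulers with memory
$m$, Theorems~\ref{theorem:upper} and \ref{theorem:lower} identify the
best worst case ratio as $n^{1/(m+1)}$, up to absolute constants, for
the number of jobs and, when $m\ge2$, for the total sojourn time. A
constant ratio requires memory of order $\log n$, with or without
randomization. In the M/G/1 queue, over the classes
$\mathcal F(\alpha,A)$ with $A\ge48$, the corresponding order is
$\log(1/(1-\rho))$.

Several questions remain. We have not determined the best ratio for
the total sojourn time when $m=1$, nor the best randomized ratio when
$1\le m=o(\log n)$. It would also be interesting to know whether
logarithmic memory suffices for a scheduler that preempts only a
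bounded number of times per job.

\section*{Appendix}

\subsubsection*{Proof of Lemma~\ref{lemma:held}}

We compare amounts of work truncated at a level $v$, a standard device
for FBPS, see \cite{KP00}, and then combine all levels in one integral
inequality.

Call the arrival and departure instants \emph{events}. Since $Q$ and
$N^*$ are right-continuous step functions, we may assume that $t$ is
not an event and that the system is nonempty at $t$. We consider only
jobs that arrive by time $t$. Let $x_j(s)$ be the service received by
job $j$ by time $s$. Let $\ell(s)$ be the least attained service among
the active jobs, with $\ell(s)=\infty$ when the system is empty,
including all $s<0$. By (G1), $\ell$ is finite at all other times. It
is right-continuous, and between consecutive events it is either
infinite or continuous and strictly increasing. In particular,
$\ell(t)>0$.

For $u>0$, define
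\[
\sigma(u)=\sup\{s\le t:\ \ell(s)>u\}.
\]
The function $\sigma$ is nonincreasing. If $u<\ell(t)$, then
$\sigma(u)=t$. Otherwise, $\sigma(u)$ is an event at which $\ell$ jumps
from above $u$ to a value at most $u$. In both cases,
\begin{equation}\label{eq:sigma}
\ell(\sigma(u)-)>u\qquad\text{and}\qquad\ell(s)\le u\ \text{ for }\sigma(u)<s\le t .
\end{equation}
Let $\cC(u)$ be the set of jobs of size greater than $u$ that are held
just before $\sigma(u)$. Let $\cS(u)$ be the set of jobs that arrive in
$[\sigma(u),t]$ and are unfinished at time $t$ \emph{under SRPT}. These
two sets are disjoint, and $\cS(u)\subseteq\cS(v)$ for $u\le v$. Put
\[
f(u)=|\cC(u)|+|\cS(u)| .
\]
This is an integer valued step function. For all small $u$ we have
$f(u)=Q(t)$. If $u$ exceeds all sizes, then $\cC(u)$ is empty and
$f(u)\le N^*(t)$. It therefore suffices to show that $f\ge Q(t)-1$
everywhere.

Fix $v>0$ and consider the truncated workload
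\[
W_v(s)=\sum_{j:\,T_j\le s}\bigl(B_j\wedge v-x_j(s)\bigr)^+ .
\]
First, we derive an \emph{upper bound} on $W_v(t)$. By
(\ref{eq:sigma}), every job that is active just before $\sigma(v)$ has
received more than $v$ units of service. Such a job contributes nothing
to $W_v$, and its size exceeds $v$. By (G2), all jobs held at that
moment, except at most one, belong to $\cC(v)$. Hence
$W_v(\sigma(v)-)\le v(|\cC(v)|+1)$. During $(\sigma(v),t]$, the server
is busy and works only within the first $v$ units of jobs, so $W_v$
decreases at unit rate between arrivals. The jobs that arrive in
$[\sigma(v),t]$ and are not in $\cS(v)$ are completed by SRPT within
this interval, so their total size is at most $t-\sigma(v)$. It follows
that
\begin{equation}\label{eq:Wupper}
W_v(t)\le v\bigl(|\cC(v)|+1\bigr)+\sum_{j\in\cS(v)}B_j\wedge v .
\end{equation}
Write $g(u)=|\{j\in\cS(u):B_j>u\}|$. Since $\cS(u)\subseteq\cS(v)$ for
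$u\le v$,
\begin{equation}\label{eq:Ssum}
\sum_{j\in\cS(v)}B_j\wedge v=\int_0^v|\{j\in\cS(v):B_j>u\}|\,du
\le\int_0^v\bigl(|\cS(v)|-|\cS(u)|+g(u)\bigr)\,du .
\end{equation}

Next, we derive a \emph{lower bound}. A job $j\in\cC(u)\cup\cS(u)$ has
received no service in the guarded system by time $\sigma(u)$. By
(\ref{eq:sigma}), it then satisfies $x_j(t)\le u$. Therefore,
\begin{equation}\label{eq:Wlower}
W_v(t)=\int_0^v|\{j:\ x_j(t)\le u<B_j\}|\,du\ge\int_0^v\bigl(|\cC(u)|+g(u)\bigr)\,du .
\end{equation}
Combining (\ref{eq:Wupper}), (\ref{eq:Ssum}) and (\ref{eq:Wlower}), and
cancelling $g$, we obtain
\begin{equation}\label{eq:key}
\int_0^vf(u)\,du\le v\bigl(f(v)+1\bigr)\qquad\text{for all }v>0 .
\end{equation}

Suppose that the set $\{v:f(v)\le Q(t)-2\}$ is nonempty, and let
$v_0>0$ be its infimum. For $v$ in this set, (\ref{eq:key}) gives
$\int_0^vf\le v(Q(t)-1)$. By continuity, the same inequality holds at
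$v_0$. However, $f\ge Q(t)-1$ on $(0,v_0)$ because $f$ is integer
valued, and $f=Q(t)$ near zero. Hence $\int_0^{v_0}f>v_0(Q(t)-1)$,
which is a contradiction. \qed

\subsubsection*{Proof of Lemma~\ref{lemma:tree}}

Insertion preserves the property that no job is larger than its
parent. A job that has left the spine never returns to it and never
gains a child. Hence an active job stays active until it departs.

Every job off the spine is either active or has an active descendant.
This proves (G1) and (G2) when $h=0$. If $h\ge1$, then (F1) fails once
the updates are complete, so $p_{h-1}$ or $p_h$ has a child off the
spine. Thus, some active job descends from all of $p_0,\dots,p_{h-1}$.
This proves (G1), and it proves (G2) with $p_h$ as the only possible
exception.

Next, we bound the degrees. For $k\ge1$, the number $c_k$ increases
only when $p_{k+1}$ is forgotten, at which point $p_k$ becomes the last
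job of the spine. If $c_k$ then exceeds $d$, the job $p_k$ is forgotten
at once by (F2). Since $d$ does not decrease during a busy period, it
follows that, after the updates, $c_k\le d$ for $1\le k\le h$ and every
job off the spine has at most $d+1$ children. We now count the $h$ jobs
of the spine, the children of $p_0,\dots,p_h$ off the spine, and the
children of the $Q(t)-h$ held jobs off the spine. This gives
\begin{equation}\label{eq:count}
N(t)\le h+c_0+hd_n+(d_n+1)\bigl(Q(t)-h\bigr)=c_0+(d_n+1)Q(t).
\end{equation}

To bound $c_0$, consider
\[
\Phi=\sum_{k=0}^h(c_k-1)^+d^{-k},
\]
which is zero when the system is empty. A departure or an increase of
$d$ does not increase $\Phi$. Neither does an insertion, since the new
job has no children off the spine and the jobs after it move to larger
indices. Forgetting $p_h$ has the following effects.
\begin{itemize}
\item Under (F1), $c_{h-1}$ changes from $0$ to $1$, and $\Phi$ is
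unchanged.
\item Under (F2), the term of index $h$, which is at least
$d\cdot d^{-h}$, disappears. The term of index $h-1$ grows by at most
$d^{-(h-1)}$. Hence $\Phi$ does not increase.
\item Under (F3), we have $h=m+1$, and $\Phi$ grows by at most
$d^{-m}$. This can happen only at the first step after an insertion.
\end{itemize}
Consequently, $c_0\le1+\Phi\le1+\sum_{i\le n}d_i^{-m}$. Substituting
this into (\ref{eq:count}) completes the proof. \qed

\subsubsection*{Proof of Lemma~\ref{lemma:adversary}}

We build an auxiliary ordered tree with a dummy root, together with a
path from the root that we call the \emph{open path}. Initially, both
consist of the root alone. Each arrival is handled in three steps.
\begin{enumerate}
\item[1)] If some job on the open path is not in $\cM$, remove from the
path the first such job and all jobs after it.
\item[2)] Make the new job the youngest child of the last vertex of the
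open path, and append it to the path.
\item[3)] Declare the new job smaller than its ancestors and larger
than all other jobs in $\cM$.
\end{enumerate}
All answers agree with the postorder of the tree, in which a job is
smaller than its ancestors and, of two jobs neither of which descends
from the other, the earlier one is smaller.

After step 1, all jobs on the open path are in $\cM$. Hence every job
has depth at most $m+1$. A job at depth $l$ is identified by its
address $(e_1,\dots,e_l)$, where $e_i$ is the number of older siblings
of the vertex at depth $i$ on the path to that job. Call
$e_1+\cdots+e_l$ the \emph{weight} of the job. The first job has weight
zero. Each later address arises from the preceding one either by
appending a zero, or by truncating it and adding one to the last
remaining entry. Thus the weight rises by at most one per arrival. The
number of possible addresses of weight less than $r$ is
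\[
\sum_{l=1}^{m+1}\binom{r-1+l}{l}=\binom{r+m+1}{m+1}-1 .
\]
Hence, a job of weight exactly $r$ appears among the first
$\binom{r+m+1}{m+1}$ arrivals. We stop at the first such job $x$.

Let $\cJ_L$ be the set of ancestors of $x$ other than the root. Let
$\cJ_M$ consist of $x$ and of the older siblings of $x$ and of its
ancestors. Let $\cJ_S$ contain the remaining jobs. Then $|\cJ_L|\le m$
and $|\cJ_M|=r+1$. We order $\cJ_S$ and $\cJ_L$ by postorder.

We claim that a job of $\cJ_M\cup\cJ_L$ has been declared smaller only
than its ancestors, all of which lie in $\cJ_L$. At its own arrival,
every job is declared smaller only than its ancestors, so it remains
to consider later arrivals. For $x$ and the jobs of $\cJ_L$, all later
arrivals are descendants, and the claim follows. Any other job
$y\in\cJ_M$ has a younger sibling. Since a vertex never returns to the
open path, the parent of $y$ stayed on the path when $y$ was removed
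from it. By step 1, $y$ was no longer in $\cM$ at that moment, so it
took part in no further comparison. The jobs that arrived after $y$ and
before that moment are its descendants. This proves the claim.

By the claim, each answer either compares two jobs of $\cJ_S$ or two
jobs of $\cJ_L$ according to postorder, or places a job of $\cJ_S$
below a job of $\cJ_M\cup\cJ_L$, or places a job of $\cJ_M$ below a job
of $\cJ_L$. Every choice of sizes described in the lemma agrees with
all such answers. \qed

\subsubsection*{Proof of Lemma~\ref{lemma:sp}}

Consider one class of an M/G/1 queue with preemptive priorities. Let
$\lambda'$ and $\rho'$ be its arrival rate and load. Let $s$ be one
minus the total load of the classes with higher priority. Let $R$ be
the sum, over this class and those with higher priority, of the arrival
rate times half the second moment of the size. The stationary mean
number of jobs in the class is
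\begin{equation}\label{eq:priority}
\frac{\rho'}{s}+\frac{\lambda'R}{s(s-\rho')},
\end{equation}
see \cite{Kle76}. The first term is at most one.

For both classes of type $j$, (\ref{eq:G}) gives
\[
R\le3\sum_{i\le j}\lambda_ib_i^2\le3\sum_{i\le j}\epsilon_{i-1}b_i\le6\epsilon_{j-1}b_j,
\]
because $\epsilon_{i-1}b_i$ doubles when $i$ increases by one. Put
$\eta_j=\epsilon_j+\lambda_jb_ja/K$. For the class with $G<a$, we have
$\lambda'\le\lambda_j$, $s=\epsilon_{j-1}$ and $s-\rho'=\eta_j$. For
the class with $G=a$, we have $\lambda'=\lambda_j/K$, $s=\eta_j$ and
$s-\rho'=\epsilon_j\ge\epsilon_{j-1}/K$. In both cases, the second term
of (\ref{eq:priority}) is at most $6\lambda_jb_j/\eta_j\le6K/a$. Since
$K/a\ge2$, the total over all classes is at most
$L(2+12K/a)\le13LK/a$.

For the second statement, we use $\lambda\le1/b_1$, $\rho\ge1/2$ and
$\expect G^\alpha\le6$ to obtain
\[
\frac{\expect B^\alpha}{(\expect B)^\alpha}
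=\frac{\lambda^{\alpha-1}}{\rho^\alpha}\sum_{j=1}^L\lambda_jb_j^\alpha\,\expect G^\alpha
\le24\sum_{j=1}^L\rho_j\left(\frac{b_j}{b_1}\right)^{\alpha-1}
\le24\sum_{j\ge0}\left(\frac{(2K)^{\alpha-1}}{K}\right)^{j}\le48 .
\]
\qed

\subsubsection*{Proof of Lemma~\ref{lemma:scales}}

Fix $1\le j<L$ and $t\ge\tau$. Consider the jobs of type at most $j$
that arrive in the window $(t-\tau_j,t]$, and let $W$ be their total
remaining work at time $t$.

First, we derive a \emph{lower bound} on $\expect W$. We have
$W\ge X^+$, where $X$ is the total size of these jobs minus $\tau_j$.
The number $Z$ of type $j$ arrivals in the window is Poisson with
integer mean $\nu$. Since $\rho_j=(K-1)\epsilon_j$,
\[
\expect[X\mid Z]=\gamma b_j(Z-\nu)-\epsilon_j\tau_j
=\gamma b_j\left(Z-\nu-\frac{\nu}{K-1}\right).
\]
The bound $\nu!\le e\,\nu^{\nu+1/2}e^{-\nu}$ gives
$\expect(Z-\nu)^+=\nu\Pr[Z=\nu]\ge\sqrt\nu/e$. By Jensen's inequality
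and $K\ge8$,
\begin{equation}\label{eq:work}
\expect W\ge\gamma b_j\left(\frac{K}{8e}-\frac{K^2}{64(K-1)}\right)\ge\frac{Kb_j}{36}.
\end{equation}

Next, we derive an \emph{upper bound}. Let $N_i(t)$ be the number of
type $i$ jobs in the system. The jobs of each type $i<j$ contribute at
most $ab_iN_i(t)$ to $W$. Call a job \emph{exposed} once it has been
compared with another job of its own type. Jobs of type $j$ become
exposed only when a type $j$ arrival finds a type $j$ job in $\cM$. At
most two jobs become exposed at such an arrival, since two jobs of the
same type that are in $\cM$ together have already been compared. Let
$\pi_j(s)$ be the probability that $\cM$ contains a type $j$ job just
before time $s$. Then
\begin{equation}\label{eq:memory}
\sum_j\pi_j(s)\le m .
\end{equation}
Put $\bar\pi_j(t)=\tau_j^{-1}\int_{t-\tau_j}^t\pi_j(s)\,ds$. Since the
arrivals are Poisson and the scheduler does not see the future, the
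expected number of type $j$ jobs that become exposed during the window
is at most $2\lambda_j\tau_j\bar\pi_j(t)=2\nu\bar\pi_j(t)$. Each of
them contributes at most $ab_j$ to $W$.

It remains to treat the type $j$ jobs that are unexposed at time $t$.
Fix one type $j$ job that arrives by time $t$, with size $b_jG$.
Condition on all arrival times and types, on the sizes of all other
jobs, and on the random bits of the scheduler. Suppose that, for some
value of $G$, the job is unfinished and unexposed at time $t$ and has
received service $x$. The outcome of each of its comparisons is then
determined by the types. Hence the scheduler observes the same history
on $[0,t]$ for every value of $G$ with $b_jG>x$. This includes $G=a$,
so $x$ does not depend on the value from which we started. The event
that the job is unfinished and unexposed is therefore either empty or
of the form $\{b_jG>x\}$, with attained service $x$ throughout the
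event. By (\ref{eq:G}), the expected remaining work of the job, given
this event, is at most $2b_j$. Summing over jobs, the unexposed type
$j$ jobs contribute at most $2b_j\expect N_j(t)$ to $\expect W$.

Combining these bounds with (\ref{eq:work}) and dividing by $b_j$, we
obtain
\[
\frac{K}{36}\le2\expect N_j(t)+\sum_{i<j}a(2K)^{i-j}\,\expect N_i(t)+2a\nu\bar\pi_j(t).
\]
Sum this inequality over $1\le j<L$. The coefficient of each
$\expect N_i(t)$ is at most $2+a/(2K-1)\le3$. Now integrate over
$t\in[\tau,T]$. Since $\int_\tau^T\bar\pi_j(t)\,dt\le\int_0^T\pi_j(s)\,ds$,
inequality (\ref{eq:memory}) gives
\[
3\int_0^T\expect N(t)\,dt\ge(T-\tau)\frac{(L-1)K}{36}-\frac{aK^2m}{32}\,T
\ge(L-1)KT\left(\frac1{72}-\frac1{192}\right),
\]
where we used $T\ge2\tau$ and $m\le(L-1)/(6aK)$. As $L-1\ge L/2$, the
integral is at least $5LKT/3456\ge LKT/700$. \qed

\end{document}
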